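# The Critical Dimension of Heavy-Tailed Polyak–Łojasiewicz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $L$-smooth, $\mu$-Polyak–Łojasiewicz (PL) objectives from stochastic gradients with a finite $\alpha$-th moment, $1<\alpha\le2$. Ou and Wang (2026) proved a tight lower bound in a dimension polynomial in the condition number, the inverse accuracy and the noise level. With $p=\alpha/(\alpha-1)$, we show that their bound already holds in **every dimension $d\ge2p+2\sqrt p+5$**. A new algorithm shows that it **fails in every dimension $d<2p+2\sqrt p+2$**. For $p\ge30$ at most one dimension is left undecided, and often none is. We also show that the stochastic complexity is polynomial in the condition number exactly when $d>p+1$.

## 1 Introduction

The PL inequality gives gradient descent a linear rate without convexity (Polyak, 1963; Karimi et al., 2016). Let $\kappa=L/\mu$, and let $\Delta_0$, $\epsilon$ and $\sigma$ be the initial gap, the target accuracy and the noise level. Put
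$$p=\frac{\alpha}{\alpha-1},\qquad A_\epsilon=\log\frac{\Delta_0}{\epsilon},\qquad Q_\epsilon=\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{p/2}.$$
The main theorem of Ou and Wang (2026, Theorem 3.1) says that every randomized algorithm needs
$$\Omega(\kappa A_\epsilon+\kappa Q_\epsilon)\tag{1}$$
stochastic gradients once $d$ exceeds a threshold of order $\kappa^2(\Delta_0/\epsilon+Q_\epsilon)$, up to logarithms. Their clipped descent method matches (1) up to logarithms.

Much less is known when $d$ is fixed. Their fixed-dimensional lower bound has no dependence on $\kappa$, and their trapping algorithm has stochastic term $\kappa^{(d-1-p)_+/2}Q_\epsilon$. They ask whether this extra factor is necessary when $d>p+1$. This leads to our question:

> *How many dimensions does the lower bound (1) need, and how does the answer depend on the tails of the noise?*

### 1.1 Our Contributions

Let $d^\star(\alpha)$ be the least dimension in which (1) holds. Let $\gamma_{d,\alpha}$ be the optimal exponent of $\kappa$ in the stochastic term. Section 2 gives the precise definitions.

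- **The full lower bound in constant dimension.** Both terms of (1) hold, without logarithmic loss, for $d\ge2p+2\sqrt p+5$. For $p\ge30$ it suffices that $d\ge2p+2\sqrt{p+1}+5/2$ (Theorem 3.1).
- **A faster algorithm just below this dimension.** We prove $\gamma_{d,\alpha}<1$ for $d<2p+2\sqrt p+2$, and $\gamma_{d,\alpha}\le(d-p)/(p+1)$ for $d>p+1$ (Theorem 4.1).
- **The critical dimension.** The two results determine $d^\star(\alpha)$ to within three for every $\alpha$, and to within one for $\alpha\le30/29$. They determine it exactly for a set of $p$ of asymptotic density $1/2$. For example, $d^\star(1.02)=119$ (Corollary 5.1).
- **The phase diagram.** We have $\gamma_{d,\alpha}>0$ if and only if $d>p+1$. Uniformly in $d$, the exponent equals $\min\{1,(d/p-1)_+\}+O(p^{-1/2})$ (Corollary 5.2).

| Fixed dimension | Ou and Wang (2026) | This paper |
|---|---|---|
| $d\le p+1$ | $\gamma_{d,\alpha}=0$ | this range cannot be enlarged |
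| $p+1<d<2p+2\sqrt p+2$ | $0\le\gamma_{d,\alpha}\le\min\{1,\frac{d-1-p}2\}$ | $0<\gamma_{d,\alpha}<1$ |
| $d\ge2p+2\sqrt p+5$ | $0\le\gamma_{d,\alpha}\le1$ | complexity $\widetilde\Theta(\kappa A_\epsilon+\kappa Q_\epsilon)$ |

**Comparison with Zhou et al. (2026) and Ou et al. (2026).** These works concern stationary points and exact oracles. They show that gradient descent is optimal for $d\ge7$ and, up to logarithms, for $d\ge6$, respectively. Our hard instance uses their architecture of a random channel through nested rooms, and our count of skipped stages follows the pattern of Zhou et al. Neither work treats noisy gradients or the PL condition. We add a global PL inequality across arbitrarily many accuracy scales, and a noise-dependent balance of scales that nearly meets our upper bound.

### 1.2 Related Work

**Lower bounds.** Yue et al. (2023) proved the high-dimensional PL lower bound for exact gradients. Hidden descending paths go back to Vavasis (1993). Random walks in a box, with a coordinate serving as a clock, appear in lower bounds for local search (Zhang, 2006). Revealing a gradient rarely and amplifying it is the device of Arjevani et al. (2023).

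**Low-dimensional algorithms.** Aldous (1983) combined random sampling with descent. Our distance penalty is that of Ekeland's principle, as used in trapping methods (Bubeck and Mikulincer, 2020). Ou et al. (2026) distinguish clustered from spread-out iterates, and so does our analysis. Sharing line integrals along a dyadic tree is due to Ou and Wang (2026). The relation between fractal percolation and Hausdorff-type size is classical (Hawkes, 1981; Lyons, 1990). We prove the version we use.

## 2 Preliminaries

**Problem setup.** The class $\mathcal F_d(L,\mu,\Delta_0)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient such that $\|\nabla f\|^2\ge2\mu(f-f^\star)$ everywhere and $f(0)-f^\star\le\Delta_0$.

**Oracle model.** A query at $x$ returns $G$ with $\mathbb EG=\nabla f(x)$ and $\mathbb E\|G-\nabla f(x)\|^\alpha\le\sigma^\alpha$, conditionally on the past. Algorithms may be adaptive and randomized, and may output any point.

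**Performance criteria.** Let $\mathsf T^{(d)}_{\epsilon,\delta}$ be the least number of calls that guarantees gap at most $\epsilon$ with probability $1-\delta$.

The exponent $\gamma_{d,\alpha}$ is the infimum of the $g\ge0$ such that $\mathsf T^{(d)}_{\epsilon,1/4}=\widetilde O(\kappa^gQ_\epsilon+\kappa^CA_\epsilon)$ for some $C$. Here $\widetilde O$ hides powers of $\log\kappa$ and $A_\epsilon$.

The critical dimension $d^\star(\alpha)$ is the least $d$ in which expected gap $\epsilon$ requires $c\kappa(A_\epsilon+Q_\epsilon)$ calls, for some $c>0$, all large $\kappa$, all small $\epsilon/\Delta_0$ and all $\sigma\ge0$. Lower bounds pass to higher dimensions by adding $\frac\mu2\|z\|^2$ in the new coordinates $z$.

Our algorithm uses one external result.

**Lemma 2.1** (Ou and Wang, 2026, Lemma D.7). *If $\|x-x'\|=h$, then $f(x')-f(x)$ can be estimated within $\tau$, with conditional probability at least $1-\delta$, using $C_\alpha[1+(Lh^2/\tau)^{2/3}+(\sigma h/\tau)^p]\log(4/\delta)$ calls.*

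## 3 Lower Bound in Constant Dimension

**Theorem 3.1.** *Let $b=d-1-p>0$, and assume one of the following:*

1. *$\gamma=1$ and $d\ge2p+2\sqrt p+5$;*
2. *$\gamma=1$, $p\ge30$ and $d\ge2p+2\sqrt{p+1}+5/2$;*
3. *$0<\gamma\le1$ and $\gamma<b/(p+2\sqrt b+6+6p/b)$.*

*There are $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\sigma\ge0$ and $\epsilon\le\Delta_0/8$. For every algorithm making at most $c\kappa^\gamma(A_\epsilon+Q_\epsilon)$ calls, there are $f\in\mathcal F_d(L,\mu,\Delta_0)$ and a valid oracle such that*
$$\mathbb P\big(f(\widehat x)-f^\star\ge2\epsilon\big)\ge3/4.$$
*In particular, the expected gap exceeds $\epsilon$. The constants depend only on $\alpha$ in cases 1 and 2, and on $(d,\alpha,\gamma)$ in case 3.*

**Hard Instance: Idea.** One coordinate acts as time. A narrow channel descends through the other $k=d-1$ coordinates and repeatedly widens into a flat room, inside which a smaller copy of the construction is hidden.

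A room of radius $R$ and depth $H$ has walls of slope $H/R$. The oracle can conceal them except with probability proportional to $(H/R)^p$, so the visibility of the room is $H^pR^{k-p}$. Rooms must be small enough not to be found early, and large enough to hide their contents and exits. The dimension condition makes these demands compatible. The proof is in Appendix A.

## 4 High-Probability Upper Bound

### 4.1 Percolation Search

Fix $d>p+1$ and put $q=d-p$. We describe one stage, which starts at $x_0$ with gap at most $\Delta$ and halves this bound. Set
$$h_0=\frac{\sqrt{\mu\Delta}}{5L\sqrt d},\qquad \phi(z)=\frac{f(x_0+h_0z)-f^\star}{Lh_0^2},\qquad H=25d\kappa .$$
Then $\phi\ge0$ is $1$-smooth and $\phi(0)\le H$. If $\phi(z)>H/2$, then $\|\nabla\phi(z)\|>5\sqrt d$, so some lattice neighbor of $z$ is lower by more than $4$.

We work on $\mathbb Z^d$ with the maximum norm $|\cdot|$. A *comparison* estimates $\phi(z')-\phi(z)$ within $\tau$ by Lemma 2.1. Its *price* is $(|z'-z|/\tau)^p$. Fix a large integer $n$. Let $U$ be the least power of two with $U^n>H$, and put $D_i=U^i$.

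Let $B$ be a cube of side $\ell=2^m$ in the standard dyadic grid of $\mathbb Z^d$. *Percolation* keeps $B$, and keeps each dyadic child of a kept cube independently with probability $2^{-q}$. Its outcome $\mathcal P$ is the set of kept lattice points.

In the next procedure, $\psi$ is $\phi$ plus a known function, and $\delta'$ is a small failure probability.

> **Search$(B,\psi,z,\tau_0,M)$.** Compare $z$ with the lowest corner of $B$ at accuracy $\tau_0/(m+1)$. Run $\lceil3\log(1/\delta')\rceil$ batches of $\ell^d$ trials, abandoning a batch when its price would exceed $M$. One trial is:
>
> 1. Draw $\mathcal P$ and make its points active.
> 2. For $\tau=D_n,D_n/2,\dots,\tau_0$: for each proper dyadic subcube containing an active point, compare its lowest corner with its parent's at accuracy $\tau/(m+1)$. Sum along the tree to estimate $\psi(z')-\psi(z)$ within $\tau$ for each active $z'$. Deactivate $z'$ if its estimate exceeds $\tau$.
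> 3. Report an active point whose last estimate is at most $-2\tau_0$, if there is one.

### 4.2 Recursive Descent

> **Descend$(0,x)$**, called a *step at $x$*. Compare $x$ with its $2d$ neighbors at accuracy $1$. Return a neighbor with estimate at most $-2$. If there is none, end the stage with output $x$.
>
> **Descend$(i,x)$, $i\ge1$.** Put $\psi=\phi+2^{-i}|\cdot-x|$ and $z=x$. Repeat the following $16U$ times, then return $z$.
>
> 1. If $|z-x|\ge2^iD_i$, return $z$.
> 2. For every dyadic cube $B$ of side at most $D_{i+1}$ in which this call has so far made $M\ge1$ steps, run Search$(B,\psi,z,D_{i-1}/16,M)$.
> 3. If a point was reported, move $z$ to it. Otherwise set $z\leftarrow$ Descend$(i-1,z)$.

The stage is Descend$(n,0)$.

### 4.3 Convergence Result

**Theorem 4.1.** *Let $d>p+1$ and $g>(d-p)/(p+1)$. There is $C=C(d,\alpha,g)$ such that, for $\kappa\ge2$, $\epsilon\le\Delta_0/2$ and $\delta\le1/4$,*
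$$\mathsf T^{(d)}_{\epsilon,\delta}\le C\big(\kappa^gQ_\epsilon+\kappa^CA_\epsilon^3\big)\log^2(1/\delta).\tag{2}$$
*If $d<2p+2\sqrt p+2$, then (2) also holds for some $g=g(d,\alpha)<1$. In both cases, expected gap $\epsilon$ is attained with $\log\kappa+A_\epsilon$ in place of $\log(1/\delta)$.*

**Upper Bound: Idea.** Percolation produces a $p$-dimensional sample, on which all length scales have the same total comparison price. A failed search certifies that a sublevel set has small $(d-p)$-dimensional Hausdorff content. Later searches are then cheaper, because most points are discarded at low accuracy. If descent needed too many steps, these certificates would force a nonempty set to have content below one. The proof is in Appendix B.

## 5 The Fixed-Dimensional Phase Diagram

**Corollary 5.1.** *Let $d_0=\lceil2p+2\sqrt p+2\rceil$. For every $\alpha\in(1,2]$,*
$$d_0\le d^\star(\alpha)\le d_0+3.$$
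*For $p\ge30$, moreover, $d^\star(\alpha)\le\lceil2p+2\sqrt{p+1}+5/2\rceil\le d_0+1$.*

The two quantities under the ceilings differ by $1/2+O(p^{-1/2})$. The ceilings therefore agree on a set of $p$ of asymptotic density $1/2$. For instance, $d^\star(1.02)=119$ and $d^\star(1.01)=225$. For bounded variance, $9\le d^\star(2)\le12$.

**Corollary 5.2.** *The exponent $\gamma_{d,\alpha}$ is positive if and only if $d>p+1$. For an absolute constant $C$,*
$$\big|\gamma_{d,\alpha}-\min\{1,(d/p-1)_+\}\big|\le C/\sqrt p .$$

Thus a polynomial factor is necessary throughout the regime left open by Ou and Wang. For large $p$, its exponent rises from $0$ to $1$ over about $p$ dimensions, whereas the exponent of their upper bound does so over two. Appendix C proves both corollaries.

## 6 Conclusion and Future Directions

The lower bound (1) needs $2p+2\sqrt p+O(1)$ dimensions, and this many suffice. Up to three dimensions remain undecided for each $\alpha$; for $\alpha=2$ they are $9$, $10$ and $11$. We do not determine the exact exponent between the two thresholds. Our algorithm improves on gradient methods only when $Q_\epsilon$ dominates the term $\kappa^CA_\epsilon^3$, and reducing that term is a further question.

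# APPENDIX

## A Proofs for Section 3

### A.1 Parameters and scales

Put $k=d-1=p+b>2$.

**Lemma A.1.** *In case 3, and in the least dimension allowed by case 1 or 2, there are $\lambda,r\in(0,1)$ with*
$$r+\gamma(1-\lambda)(1-\tfrac1k)<1,\qquad \gamma+p+b\lambda r<kr,\qquad \gamma\lambda+\tfrac{k+p}2<k\lambda r.\tag{3}$$

*Proof.* In case 3, take $\nu=\min\{b^{-1/2},b/(6k)\}$, $\lambda=1-\nu$ and $r=1-\gamma\nu$. The first inequality is clear. The second is equivalent to $\gamma<b/(p+1/\nu+b\nu)$, which holds because $1/\nu+b\nu\le2\sqrt b+6k/b$. It implies $\gamma<k\nu$. The third follows from $k\lambda r-(k+p)/2\ge b/2-2k\nu\ge k\nu$.

In cases 1 and 2, write $\lambda=w/(w+1)$. It suffices to check the last two inequalities when the first is an equality, and then decrease $r$ slightly. They become
$$bw-(p+w+1)(w+1)+1+\frac{wp}k>0,\qquad k(w^2-2w-1)-p(w+1)^2-2w^2>0.$$

In case 1, let $t=\sqrt p\ge\sqrt2$ and $w=t+3$. Here $2t^2+2t+4\le k<2t^2+2t+5$, so $wp/k>1/2$. The two left sides are at least $2t-5/2$ and $t^4+2t^3-2t^2+8t-10$. Both are positive.

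In case 2, let $w=\sqrt{p+1}\ge\sqrt{31}$. Here $|k-2w^2-2w|\le1/2$, so $p/k>1/2-1/w$. The two left sides are at least $1-w/2+wp/k$ and $w^2(w^2-4w-17/2)$. Both are positive. ∎

By padding, it suffices to prove Theorem 3.1 under (3). Let $\eta_0$ be the least margin in (3). We choose $\eta>0$ small, then $H_*$ large, and then let $K$ be large. Constants $C$ do not depend on $H_*$, on $K$, or on the number $J$ of stages below.

Define $H_I=K/2$ and $H_{i-1}=H_i^\lambda$, with $I$ chosen so that $H_*\le H_0<H_*^{1/\lambda}$. Put $n_0=0$ and
$$R_i=H_i^r,\qquad S_i=R_i\Big(\frac{H_{i-1}}{H_i}\Big)^{\gamma/k},\qquad n_i=\Big\lfloor(1-H_i^{-\eta})\Big(\frac{H_i}{H_{i-1}}\Big)^\gamma\Big\rfloor\quad(i\ge1).$$
These are the size of a level-$i$ room, its step length and its number of children. By (3),
$$H_i^{1/2+\eta}\ll R_{i-1}\ll S_i\le R_i,\qquad \max\{R_i,n_iS_i\}\le H_i^{1-2\eta},\tag{4}$$
where $\ll$ means smaller by a fixed power of $H_i$. With $\Theta_i=H_{i-1}^\gamma/S_i^k=H_i^\gamma/R_i^k$, (3) also gives
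$$\Theta_iH_i^{(k+p)/2}\le\Theta_iH_i^pR_{i-1}^b\le H_i^{-\eta_0},\qquad \Theta_{i-1}H_i^{(k+p)/2}\le H_i^{-\eta_0}.\tag{5}$$

### A.2 Wells

Let $\chi(u)=u-u^2/4$ on $[0,2]$ and $\chi(u)=1$ for $u\ge2$. For a height $a>0$, a radius $\varrho\ge0$ and $v\in\mathbb R^k$, define
$$\ell=\sqrt{a+\varrho^2},\qquad D=\Big(\|v\|-\frac{\varrho^2}{\|v\|}\Big)_+,\qquad u=\frac{D^2}{\ell^2},\qquad W(a,\varrho,v)=a\chi(u),$$
with $D=0$ at $v=0$. This *well* vanishes on its *flat part* $\|v\|\le\varrho$. It equals $a$ outside its *support* $\{u\le2\}$, which has radius at most $3\ell$.

We set $W=0$ when $a=0$. We also allow $a=\infty$, with $W=D^2$ and the convention $u=0$.

**Lemma A.2.** *Consider $W=W(a(s),\varrho(s),y-o(s))$ as a function of $(s,y)$, and suppose $|\dot\varrho|,\|\dot o\|\le C$.*

*(a) If $|\dot a|\le C\ell$ and $|\ddot a|,\ \varrho|\ddot\varrho|,\ \sqrt a\|\ddot o\|\le C$, then the Hessian of $W$ is $O(1)$ almost everywhere.*

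*(b) Suppose*
$$|\dot a|\le Ca/\ell,\qquad \ell^2\le CKa.\tag{6}$$
*If $u\le1$, then $\partial_sW=O(\|\nabla_yW\|)$ and $W=O(K\|\nabla_yW\|^2)$. If $u>1$, then $\partial_sW=\dot a+O(\|\nabla_yW\|)$.*

*Both parts hold for an infinite well with fixed center, with the conditions on $a$ omitted.*

*Proof.* For $\|v\|>\varrho$ we have $D^2=\|v\|^2-2\varrho^2+\varrho^4/\|v\|^2$. Hence $D^2$ has an $O(1)$-Lipschitz gradient in $(\varrho,v)$. In this region the radial derivative of $D$ lies in $[1,2]$, and $\partial_\varrho D=-2\varrho/\|v\|$. This settles the infinite well. For finite $a$ it gives
$$\frac{2a}{\ell}\chi'(u)\sqrt u\le\|\nabla_vW\|\le\frac{Ca}\ell,\qquad|\partial_\varrho W|\le C\min\{\varrho,\|\nabla_vW\|\},\qquad \partial_aW=\chi-\frac{a}{\ell^2}u\chi'\in[0,1].$$
One more differentiation gives $\|\nabla^2_{\varrho,v}W\|\le C$, $\|\partial_a\nabla_{\varrho,v}W\|\le C/\ell$ and $|\partial_a^2W|\le C/\ell^2$. The chain rule proves (a).

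For (b), we have $\partial_sW=\dot a\,\partial_aW+O(\|\nabla_vW\|)$. If $u\le1$, then $\chi'\ge1/2$. Thus $\partial_aW\le\sqrt u\le(\ell/a)\|\nabla_vW\|$ and $W\le au\le(\ell^2/a)\|\nabla_vW\|^2$. If $u>1$, the identity $1-\chi=\chi'^2$ gives $1-\partial_aW\le2\chi'\le(\ell/a)\|\nabla_vW\|$. ∎

### A.3 The hard function

Write points as $(s,y)\in\mathbb R\times\mathbb R^k$, and call $s$ time. At each time there is a list of wells $0,1,\dots,m$, from innermost to outermost. Well $0$ is the *tip* and has radius zero. The other wells are *rooms*, and room $j+1$ is the *parent* of room $j$.

Room $j$ has a *floor* $\Phi_j(s)$. Put $\Phi_0(s)=s^2/(2K)$ and $\Phi_{m+1}=\infty$. Well $j$ has center $o_j$, radius $\varrho_j$ and height $a_j=\Phi_{j+1}-\Phi_j$. The objective is
$$F(s,y)=\Phi_0(s)+\sum_jW\big(a_j(s),\varrho_j(s),y-o_j(s)\big).$$

For $s\le-K$ there is only the tip, centered at $0$. The list then changes by three operations. Let $\beta(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by constants. In each operation, $s_0$ denotes its starting time.

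- **Open$(i)$**, of duration $2R_i$. The tip becomes a room of *level* $i$, and a new tip is created at the same center. From now on this room has a fixed center, radius $3kR_i\,\beta((s-s_0-1)/R_i)$, and floor
$$\bar\Phi(s)=\Phi_0(s)+2\int_{s_0}^s\min\{1,\ t-s_0,\ (2-t/K)_+\}\,dt.$$
- **Move$(i)$**, of duration $S_i$, made in the innermost room. The tip travels from its position $z$ to an endpoint $z'$ along $(1-\beta)z+\beta z'$, where $\beta=\beta((s-s_0)/S_i)$.
- **Close$(i)$**, of duration $S_{i+1}$. The floor of the innermost room becomes $(1-\beta)\bar\Phi+\beta\Phi_2$, where $\beta=\beta((s-s_0)/S_{i+1})$. At the end the room has height zero and is removed.

The $l$-th move draws an independent uniform $\xi_l\in[-1,1]^k$ and has *increment* $S_i\xi_l$. To obtain its endpoint, sum the increments of all moves made directly in the same room so far, including this one. Fold this sum into $[-R_i,R_i]^k$ by coordinatewise reflection, and add the room's center.

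**Tour$(i)$** repeats $n_i$ times the block
$$\text{Move}(i),\ \text{Open}(i-1),\ \text{Tour}(i-1),\ \text{Close}(i-1),$$
and ends with a final Move$(i)$. By induction and (4), Open$(i)$ and Tour$(i)$ together last at most $n_iH_{i-1}+5H_i^{1-2\eta}\le H_i$.

Tour$(i)$ contains $\Lambda_i=n_1\cdots n_i$ moves of level $0$. Its total number of moves satisfies $N_i+1=2+n_i(N_{i-1}+1)$. For large $H_*$ it follows that
$$N_i+1\le4\Lambda_i\le H_i^\gamma,\qquad\Lambda_I\ge\tfrac12(H_I/H_0)^\gamma.\tag{7}$$

**Stages.** Fix $J\ge1$. Stage $j\in\{0,\dots,J-1\}$ occupies the times $[-K2^{-j},-K2^{-j-1}]$. Its operations are carried out in *units* where times and lengths are multiplied by $2^{-j}$ and heights by $4^{-j}$. Both $\Phi_0$ and $W$ are invariant under this change of units. A room keeps the units of its opening for its radius, floor and folding cube.

Group the stages into *epochs* of $\lceil\log_2K\rceil$ stages, the last possibly shorter. A stage is *active* if its length unit is at least $H_I^{-\eta}$ times that of the first stage of its epoch. The schedule of an epoch is:

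1. Its first stage begins with Open$(I)$. This room is never closed.
2. Each active stage runs the $n_I$ blocks of Tour$(I)$.
3. The last active stage adds the final Move$(I)$.

At all other times the tip rests. A pause between two active stages of an epoch counts as the beginning of the next move.

At least $\eta J/2$ stages are active. By (7), the total number $N$ of moves is at least $cJK^\gamma$, where $c$ may depend on $H_*$. At least $N/4$ moves have level $0$.

**Lemma A.3.** *For every realization, $F$ is $C_1$-smooth, $\min F=0$, and $F\le C_1K\|\nabla F\|^2$ everywhere. The constant $C_1$ does not depend on $K$ or $J$.*

*Proof.* **Step 1: nesting.** Work in the units of a level-$i$ room. Suppose it has a parent of level $i'$, whose length unit is $Z\ge1$. Either $i'=i+1$ and $Z\le H_{i'}^\eta$, or $i'=i=I$ and $Z\ge K$.

Let $\bar a$ be the parent's floor minus the room's $\bar\Phi$. The parent has finished opening and its floor rises at least as fast, so
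$$\bar a\ge Z^2R_{i'},\qquad0\le\dot{\bar a}\le2Z.\tag{8}$$
The parent's floor exceeds $\Phi_0$ by at most $12Z^2H_{i'}$. When $i<I$, this is $\ll R_i^2$ by (4).

The tip stays within $2\sqrt kR_i$ of the center of the level-$i$ room. By (4), the support of each well therefore lies in the flat part of the next one. The only exception is the pair $0,1$ during Open. These two wells are concentric and $a_0\le4R_i\le a_1$, so $u_0\ge u_1$.

Thus at most two wells vary with $y$ near any point, and their $y$-gradients point in the same direction. Also $F\ge0$, with equality at the tip's center at time $0$.

**Step 2: smoothness.** By (8), every finite room that is not closing satisfies (6). Outside Close, the tip has $0\le\dot a_0\le2\sqrt{a_0}$, so it satisfies (6) too.

During Close$(i)$, put $S=S_{i+1}$, so that $\dot\beta=\pi\sqrt{\beta(1-\beta)}/S$. The tip has $a_0\ge\max\{1,\beta\bar a\}$, and $Z^2\le\bar a\le S^2$. Hence
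$$0\le\dot a_0\le2+2\beta Z+\dot\beta\bar a\le C\sqrt{a_0},$$
and (6) holds for the tip. The closing room has height $a_1=(1-\beta)\bar a$ and $R_i\le\ell\le S$. Therefore $|\dot a_1|\le2Z+\pi\bar a/S\le C\ell$, and (6) holds for this room while $\beta\le1/2$.

All floors have bounded second derivatives, since $\bar a\le S^2$ and $Z\le S$. The remaining hypotheses of Lemma A.2(a) follow from (4). Locally, $F$ is one floor plus at most two wells, so its Hessian is bounded. Its gradient is continuous between operations, because $\dot\beta$ vanishes there and wells appear and disappear with $a=\dot a=0$.

**Step 3: floors.** We claim that
$$\Phi\le CK\dot\Phi^2\tag{9}$$
for $\Phi_0$ and for every floor of age at least $1$ in its own units. This inequality does not depend on the units, and it is immediate for $\Phi_0$.

For a room that is not closing, $\dot\Phi\ge\max\{1,s/K\}$ and $\Phi\le s^2/(2K)+6K$, which gives (9). For a closing room, (8) gives
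$$\dot\Phi\ge1-\beta+Z\beta+\pi Z\sqrt{\beta(1-\beta)}\ge\max\{1,Z\sqrt\beta\},$$
while $\Phi\le CK(1+\beta Z^2)$. This proves (9).

**Step 4: the PL inequality.** Fix a point and let $g=\|\nabla F\|$ there.

First suppose a room is closing, $\beta>1/2$ and $0<u_1<2$. Then $\partial_sF$ is a convex combination of $\dot\Phi_1$ and $\dot\Phi_2$. So $g\ge Z/2$, while $F\le\Phi_2\le CKZ^2$, as required.

In all other cases the conclusions of Lemma A.2(b) hold for every well. They hold trivially for wells that are locally equal to $0$ or to their height. By Step 1 there is an index $j$ such that $u_0,\dots,u_{j-1}>1$ and $u_j,u_{j+1},\ldots\le1$. Summing over the wells gives
$$|\dot\Phi_j|\le Cg,\qquad F\le\Phi_j+CKg^2.$$
Now (9) finishes the proof, unless $j=1$ and this floor has age $t<1$.

In that last case $\varrho_1=0$ and $\Phi_1=\Phi_0+t^2$. Since $u_1\le1<u_0$, we have $g\ge\|y-o_1\|>t$. Hence $|\dot\Phi_0|\le|\dot\Phi_1|+2t\le Cg$, and again $\Phi_1\le CKg^2$. ∎

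### A.4 The oracle and what one query reveals

We use two settings: noise level $\bar\sigma=0$ with any $J$, and $\bar\sigma\ge1$ with $J=1$. Put $\Sigma=\max\{1,\bar\sigma\}^p$.

For a vector $V$ and a fresh uniform seed $\omega\in[0,1]$, let
$$\mathcal G(V,\omega)=\frac{V\,\mathbf 1\{\omega\le\pi_V\}}{\pi_V},\qquad\pi_V=\min\{1,(2\|V\|/\bar\sigma)^p\}.$$
Set $\mathcal G=V$ if $V=0$ or $\bar\sigma=0$. This estimate of $V$ is unbiased. It is exact when $\pi_V=1$, and otherwise its centered $\alpha$-moment is at most $2^\alpha\|V\|^\alpha\pi_V^{1-\alpha}=\bar\sigma^\alpha$.

The *label* of the tip is the number of moves begun so far. A room keeps the label it had when it was opened. A well with label $l$ depends only on $\xi_1,\dots,\xi_l$.

Let $V^{(j)}$ be the sum of the gradients of all wells, where the gradient of each well with label above $j$ is replaced by $(\dot a,0)$. Define
$$G^{(j)}(x,\omega)=(\dot\Phi_0,0)+\mathcal G(V^{(j)}(x),\omega).$$
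Then $G^{(j)}$ depends on the instance only through $\xi_1,\dots,\xi_j$, and $G^{(N)}$ is a valid oracle for $F$. Let $\iota(x,\omega)$ be the largest $l$ with $G^{(l)}(x,\omega)\ne G^{(l-1)}(x,\omega)$, or $0$ if there is none.

**Lemma A.4.** *Let $\varepsilon_*=1/200$. Fix $j$, the values $\xi_1,\dots,\xi_j$ and a point $x=(s,y)$. Then*
$$\mathbb E(\iota-j-1)_+\le\varepsilon_*/\Sigma.$$
*If move $j+1$ has level $0$, then also $\mathbb P(\iota=j+1)\le C_*/\Sigma$, where $C_*\ge1$ may depend on $H_*$.*

*Proof.* For the first claim, assume the tip's label at time $s$ is at least $j+2$, since otherwise $\iota\le j+1$. Let $\mathsf R$ be the innermost room with label at most $j$, and let $i$ be its level. It has finished opening. We work in its units and write $\lessapprox$ for inequality up to a factor $CH_i^{O(\eta)}$. Moves with index above $j$ are called *hidden*.

*Density.* Let $m$ be the number of hidden moves begun directly in $\mathsf R$ by time $s$. Each coordinate of the sum of their increments has a symmetric log-concave density, with maximum $\lessapprox1/(S_i\sqrt m)$. Under folding, the preimage of a point lies in two arithmetic progressions of difference $4R_i$. The latest endpoint in $\mathsf R$ therefore has density
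$$\lessapprox\Big(\frac1{S_i\sqrt m}+\frac1{R_i}\Big)^k\lessapprox\frac1{mS_i^k},\tag{10}$$
where we used $k\ge2$ and $m\lessapprox(R_i/S_i)^k$.

By (7), all labels present, except those from later epochs, are at most $j+(m+1)H_{i-1}^\gamma$. So the density times the possible label gain is $\lessapprox\Theta_i$.

*Visibility.* If $\iota>j$, then $y$ lies in the support of a well inside $\mathsf R$. Among such wells, take one with least $\ell$. There are at most $i+2$ of them in the noisy setting. By the proof of Lemma A.3, each satisfies
$$\|\nabla(W-a)\|\le|\dot a|+Ca/\ell\le CH_i/\ell.$$
The heights of the wells inside $\mathsf R$ have a sum whose derivative obeys the same bound. The room $\mathsf R$ and its ancestors contribute nothing at $x$.

Thus every $V^{(l)}(x)$ with $l\ge j$ has norm $\lessapprox H_i/\ell$, and $\iota>j$ requires $\omega\lessapprox(H_i/\ell)^p/\Sigma$. In the exact setting this condition on $\omega$ holds automatically. Multiplying by the volume of the support, each well contributes probability
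$$\lessapprox(\text{density of its center})\cdot H_i^p\ell^b/\Sigma.$$
For the tip, $H_i^p\ell^b\lessapprox H_i^{(k+p)/2}$. If $\mathsf R$ is closing, these estimates hold with $H_{i+1}$ in place of $H_i$.

We now bound $\Sigma\,\mathbb E(\iota-j)_+$ in four cases. In each of them $m\ge1$.

1. *A child of level $i-1$ is present.* Its center obeys (10), and the wells inside it are displaced by independent offsets. All these wells have $\ell\le CR_{i-1}$. The bound is $\lessapprox\Theta_iH_i^pR_{i-1}^b$.

2. *$\mathsf R$ is closing.* The tip's center obeys (10). The bound is $\lessapprox\Theta_iH_{i+1}^{(k+p)/2}$.

3. *Move $l\ge j+2$ is in progress directly in $\mathsf R$.* This is not the first move in $\mathsf R$. The tip is at $(1-\beta)(o+e)+\beta z'$, where $o$ is the center of the child just closed and $e$ is that child's final offset.

   A hit requires $\|o-y\|\le CS_i$. This has probability $\lessapprox1/m$, by (10) if $m\ge2$ and trivially if $m=1$.

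   If $\beta\ge1/2$, then $\xi_l$ gives the tip conditional density $\lessapprox S_i^{-k}$. The bound is $\lessapprox\Theta_iH_i^{(k+p)/2}$.

   If $\beta<1/2$, let $m'\ge1$ count the hidden moves made directly in the child. The offset $e$ is independent of $(o,z')$ and has density $\lessapprox1/(m'S_{i-1}^k)$. Moreover $l-j\le Cmm'H_{i-2}^\gamma$, because either $m=1$ or $m'=n_{i-1}+1$. The bound is $\lessapprox\Theta_{i-1}H_i^{(k+p)/2}$.

4. *$i=I$ and the final move in $\mathsf R$ is over.* That move is hidden, by the choice of $\mathsf R$. The well directly inside $\mathsf R$ has $\ell\le C\sqrt K$ and contributes $\lessapprox\Theta_IH_I^{(k+p)/2}$.

   Later epochs occur only when $\Sigma=1$. Wells with labels from the $t$-th later epoch lie in the flat part of that epoch's room. This part has radius at most $CK^{1-t}$, and its center obeys (10). These wells contribute $\lessapprox\sum_{t\ge1}tH_I^\gamma K^{k(1-t)}S_I^{-k}\lessapprox\Theta_IH_I$.

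By (5), every case gives at most $CH_i^{O(\eta)-\eta_0}$. This is below $\varepsilon_*$ for small $\eta$ and large $H_*$.

For the second claim, only the noisy setting needs proof. Label $j+1$ is carried only by the tip, during Move$(0)$ and the following Close$(0)$. On its support, $V^{(j)}$ and $V^{(j+1)}$ have norm $O(\sqrt{H_1})$. ∎

### A.5 Completion of the lower bound

**Proposition A.5.** *In both settings, an algorithm making at most $cN\Sigma$ queries has $F(\widehat x)\ge K4^{-J}/2$ with probability at least $3/4$.*

*Proof.* Let $M=\max\{1,\lfloor\varepsilon_*\Sigma/C_*\rfloor\}\le\Sigma$. Extend the run by dummy queries and divide it into phases, starting in state $0$. A phase in state $j<N$ ends after $M$ queries, or at the first query with $\iota>j$. The next state is $\max\{j+1,\iota\}$, with $\iota$ taken from the last query.

Fix $j$. Simulate the same procedure with the oracle $G^{(j)}$, computing $\iota$ from $G^{(0)},\dots,G^{(j)}$ only. If the true run visits state $j$, its queries in that phase are an initial segment of the $M$ simulated ones. Each simulated query is independent of its own seed and of $\xi_{j+1},\dots,\xi_N$, so Lemma A.4 applies to it.

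Hence the expected number of states skipped from state $j$ is at most $\varepsilon_*$. If move $j+1$ has level $0$, the probability that phase $j$ occurs and has fewer than $M$ queries is at most $2\varepsilon_*$. This probability is zero when $M=1$.

At least $N/4$ states precede a level-$0$ move. In expectation, at most $3\varepsilon_*N$ of them are skipped or have a short phase. By Markov's inequality, with probability at least $7/8$ there are at least $N/8$ full phases. On this event, a run of fewer than $MN/8$ queries coincides with the run on $G^{(N-1)}$. The output of the latter is independent of $\xi_N$.

Let $s_J=-K2^{-J}$, so that $\Phi_0(s_J)=K4^{-J}/2$. If $F(s,y)<\Phi_0(s_J)$, then $s>s_J$. All remaining floors increase after $s_J$, so $y$ must lie in the support of the final tip. In the units of the last epoch, this support has radius $O(\sqrt K)$. Given the other draws, its center has density at most $CK^{k\eta}S_I^{-k}$. By (4), for small $\eta$ a point independent of $\xi_N$ lies in it with probability at most $1/8$. ∎

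**Proof of Theorem 3.1.** Put $K=\kappa/(2C_1^2)$ and
$$f(x)=\Gamma F\big((-K,0)+tx\big),\qquad \Gamma=\frac{4^{J+1}\epsilon}K,\qquad t^2=\frac{L}{C_1\Gamma}.$$
By Lemma A.3, $f$ is $L$-smooth and $\mu$-PL. Its initial gap is $2\cdot4^J\epsilon$, and the threshold in Proposition A.5 becomes $2\epsilon$. The oracle is scaled by $\Gamma t$.

With $\bar\sigma=0$ and $J=\lfloor\log_4(\Delta_0/(2\epsilon))\rfloor\ge1$, the proposition gives the bound $c\kappa^\gamma A_\epsilon$.

With $J=1$, take $\bar\sigma=\sigma/(\Gamma t)=\sigma/\sqrt{32C_1\mu\epsilon}$. If $\bar\sigma\ge1$, the proposition gives $c\kappa^\gamma Q_\epsilon$. Otherwise $Q_\epsilon=O(1)$, and the first bound suffices.

Use whichever family gives the larger bound. Averaging over the $\xi_l$ yields one fixed instance. ∎

## B Proofs for Section 4

Here $\lesssim$ hides factors $C(\log U)^C$, with $C$ depending on $d,\alpha,n$. We may assume that $U$ is large, by increasing $L$ when $\kappa$ is bounded. We first analyze a run in which every inaccurate comparison is replaced by the true value.

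### B.1 Percolation and content

The *content* $\mathcal C(E)$ of a finite set $E\subset\mathbb Z^d$ is the minimum of $\sum_P\ell_P^q$ over covers by dyadic cubes $P$, where $\ell_P$ is the side of $P$. Content is monotone and subadditive, and it is at least $1$ for nonempty sets.

**Lemma B.1.** *Let $E\subseteq B$, where $B$ has side $\ell=2^m$. Then*
$$\mathbb P(\mathcal P\cap E\ne\varnothing)\ge\frac{\mathcal C(E)}{(m+1)\ell^q},\qquad\mathbb E\sum_{P\subseteq B:\ P\cap E\cap\mathcal P\ne\varnothing}\ell_P^p\le(m+1)\ell^{p-q}\mathcal C(E).$$

*Proof.* We prove the first bound by induction on $m$; the case $m=0$ is clear. Let $x=\mathcal C(E)/\ell^q\le1$. Let $X$ be the sum, over the children of $B$, of the probability of hitting $E$ through that child. Induction and subadditivity give $X\ge x/m$. By independence, the hitting probability is at least $1-e^{-X}\ge X/(1+X)\ge x/(m+1)$.

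The left side of the second bound is monotone and subadditive in $E$. So we may assume that $E$ is a dyadic cube of side $a$. A generation of side greater than $a$ contributes at most $\ell^p(a/\ell)^q$. A generation of side $a'\le a$ contributes at most $(a/a')^d(a'/\ell)^qa'^p=a^d\ell^{-q}\le\ell^{p-q}a^q$. ∎

**Lemma B.2.** *A point $z'$ reported by Search satisfies $\psi(z')\le\psi(z)-\tau_0$. Define*
$$Y=B\cap\{\psi\le\psi(z)-3\tau_0\},\qquad Y_{D_n}=B,\qquad Y_\tau=B\cap\{\psi\le\psi(z)+4\tau\}\quad(\tau<D_n).$$
*With probability at least $1-\delta'$, either a point is reported or*
$$\mathcal C(Y)\lesssim M^{-1}\max_\tau(\ell/\tau)^p\,\mathcal C(Y_\tau).$$

*Proof.* The first claim follows from the final accuracy. Points of $Y$ are never deactivated, so a trial that hits $Y$ reports a point. Points active at accuracy $\tau$ belong to $Y_\tau$.

Assume $Y\ne\varnothing$. By Lemma B.1, a trial hits $Y$ with probability $\pi\gtrsim\ell^{-q}\mathcal C(Y)$; also $\pi\ge\ell^{-q}$. Its expected price is at most some $w\lesssim\ell^{-q}\max_\tau(\ell/\tau)^p\mathcal C(Y_\tau)$.

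If $w/\pi>M/8$, the stated inequality holds. Otherwise consider the first $\lceil1/\pi\rceil\le\ell^d$ trials of a batch. They hit $Y$ with probability at least $1-1/e$, and their price exceeds $M$ with probability at most $1/4$. Each batch therefore reports with probability above $1/3$. ∎

From now on, assume that every search satisfies Lemma B.2.

### B.2 A typical step

A call Descend$(i,x)$ that returns $z$ satisfies
$$\phi(x)-\phi(z)\ge\max\{D_i,\ 2^{-i}|z-x|\}.$$
This is clear for $i=0$. By induction, a child lowers $\psi$ by at least half of its decrease in $\phi$, hence by at least $D_{i-1}/2$. A reported point lowers $\psi$ by at least $D_{i-1}/16$. Both return conditions now give the claim.

Since $D_n>H$, the top call cannot return. So the stage ends inside a step, at a point with $\phi\le H/2$. It remains to bound the total number $T$ of steps. Note that all steps of a level-$i$ call lie within $2^{i+1}D_i$ of its starting point.

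Fix a step. Let $x_i$ be the starting point of its level-$i$ ancestor, and put $\psi_i=\phi+2^{-i}|\cdot-x_i|$. Define
$$E_i=\{\psi_i\le\phi(x_i)+D_i/4\}\quad(i<n),\qquad E_n=\mathbb Z^d.$$
The triangle inequality and the decrease of $\psi_i$ give
$$\psi_i-\psi_i(x_{i-1})\le\psi_{i-1}-\phi(x_{i-1}),\qquad\psi_i(x_{i-1})\le\phi(x_i).\tag{11}$$
So the sets $E_i$ increase with $i$, and all contain the position of the step.

For dyadic $\ell\le D_{n+1}$, let $B_\ell$ be the cube of side $\ell$ containing the step. We use the following quantities:

- $T_i$, the number of steps made by the level-$i$ ancestor;
- $T(\ell,i)$, the number of those steps that lie in $B_\ell$;
- $C(\ell,i)=\mathcal C(E_i\cap B_\ell)$;
- $v(\ell)=\max_{\ell'\ge\ell}T(\ell',n)/\ell'^q$.

**Lemma B.3.** *Let $\varepsilon=(\log U)^{-3}$. Some step satisfies all of the following.*

*(a) $T(D_i,i)\gtrsim T_i$, $\ T_{i-1}\gtrsim T_i/U$, and $T(\ell,i-1)\gtrsim T(\ell,i)/U$.*

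*(b) If $\ell\le D_{i+1}$ and $T(\ell,i-1)<\varepsilon T(\ell,i)$, then*
$$C(\ell,i-1)\lesssim\frac{U^p}{T(\ell,i)}\max_{h\ge i}\Big(\frac\ell{D_h}\Big)^pC(\ell,h).$$

*(c) If $\ell'\le\ell$, then $C(\ell',i)\lesssim C(\ell,i)\,\ell'^qv(\ell')/T(\ell,i)$.*

*Proof.* There are $O(\log^2U)$ conditions. It suffices to show that each fails for an $O(\varepsilon)$ fraction of the steps.

(a) If a class of steps is split into $m$ parts, at most an $\varepsilon$ fraction lies in parts of relative size below $\varepsilon/m$. A level-$i$ call has at most $16U$ children, and its steps meet $O(1)$ cubes of side $D_i$.

(b) Consider the class of steps that one level-$i$ call makes in one cube $B$ of side $\ell$. Number its children, and let $j$ be the first child by whose end an $\varepsilon$ fraction of the class has occurred. Discard the steps in earlier children. Also discard those in child $j$ or $j+1$ if that child holds less than an $\varepsilon$ fraction. We have discarded at most a $3\varepsilon$ fraction.

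A remaining step that satisfies the hypothesis lies in a child $j'\ge j+2$. Just before child $j'-1$ started, at some point $z$, a search in $B$ with budget at least $\varepsilon T(\ell,i)$ reported nothing. Since $\psi_i(x_{i-1})\le\psi_i(z)-D_{i-1}/2$, (11) gives $E_{i-1}\cap B\subseteq Y$.

For each accuracy $\tau$, let $h\ge i$ be least with $\tau\le D_h/16$, or $h=n$ if there is none. Then $Y_\tau\subseteq E_h$ by (11), and $\tau\ge D_h/(16U)$. Lemma B.2 gives (b).

(c) Consider the same class, on which $E_i$ does not vary. Take an optimal cover $\{P\}$ of $E_i\cap B$. For each step,
$$C(\ell',i)\le\sum_{P:\ P\cap B_{\ell'}\ne\varnothing}\min\{\ell_P,\ell'\}^q.$$
The steps to which a given $P$ contributes lie in one cube of side $\max\{\ell_P,\ell'\}$. If there are $m$ of them, each has $v(\ell')\ge m/\max\{\ell_P,\ell'\}^q$. Summing over the class,
$$\sum\frac{C(\ell',i)}{\ell'^qv(\ell')}\le\sum_P\ell_P^q=C(\ell,i).$$
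The class has $T(\ell,i)$ members, so Markov's inequality gives (c). ∎

### B.3 The content recursion

Fix a step from Lemma B.3. Put $C_h=C(D_{h+1},h)$, $c_h=\log_UC_h$ and $t_h=\log_UT_h$. Both sequences are nondecreasing. Also $0\le c_h\le q(h+1)$, $t_0=0$ and $t_h-t_{h-1}\le1+1/n$. Call a level $s$ *regular* if $t_s-t_{s-1}\ge1/n$.

**Lemma B.4.** *For every regular $s$,*
$$c_{s-1}\le\max_{h\ge s}\big[\min\{qs,c_h\}-p(h-s)\big]-t_s+p+1.\tag{12}$$
*If $q\ge p$, then also*
$$c_{s-1}\le\max_{h\ge s}\big[\min\{qs-t_s,\ c_h-t_h\}-p(h-s)\big]+p+2.\tag{13}$$

*Proof.* By regularity and (a), part (b) applies with $\ell=D_s$ and $i=s$. Since $C(D_s,h)\le\min\{D_s^q,C_h\}$, we obtain (12).

For (13), let $R\ge D_s$ attain $v:=v(D_s)$. Thus $T(R,n)=vR^q$, $v(R)=v$ and $v\gtrsim T_s/D_s^q$. Let $i$ be the largest level with $T(R,i-1)<\varepsilon T(R,i)$, or $0$ if there is none. Then
$$T_i\ge T(R,i)\gtrsim T(R,n)\gtrsim T_s,$$
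so regularity forces $i\ge s$. Also $T(D_i,n)\gtrsim T_i\gtrsim T(R,n)$. The choice of $R$ now gives $R\lesssim D_i$, hence $R\le D_{i+1}$.

For $h\ge i$, parts (a) and (c) and the trivial bound give $C(R,h)\lesssim R^q\min\{1,vC_h/T_h\}$. Part (b) therefore yields
$$C(R,i-1)\lesssim U^p\max_{h\ge i}\Big(\frac R{D_h}\Big)^p\min\Big\{\frac1v,\frac{C_h}{T_h}\Big\}.$$
By (a), $T(R,i-1)\gtrsim vR^q/U$. A second use of (c) gives
$$C_{s-1}\le C(D_s,i-1)\lesssim U(D_s/R)^qC(R,i-1).$$
Finally, $(D_s/R)^qR^p\le D_s^p$ because $q\ge p$. This proves (13). ∎

**Lemma B.5.** *We have $t_n\le qn/(p+1)+2p+2$.*

*Proof.* Write $t=t_n$ and assume $t\ge2p+2$. List the regular levels as $s_0>s_1>\cdots$. There are at least $t-1$ of them, and $s_a\le n-a$ and $t_{s_a}\ge t-a-1$. We show by induction that
$$c_{s_a-1}\le qn-t+p+2-pa\qquad(0\le a\le t-2p-2).$$

Let $h$ attain the maximum in (12) for $s=s_a$. If $h\ge s_0$, then $c_{s_a-1}\le q(n-a)-pa-(t-a-1)+p+1$. This suffices, since $q\ge1$.

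Otherwise $s_{a'+1}\le h<s_{a'}$ for some $a'<a$. Then $c_h\le c_{s_{a'}-1}$ and $h-s_a\ge a-a'-1$. The induction hypothesis gives the claimed bound plus $2p+2+a-t$, which is nonpositive.

Take $a=\lfloor t-2p-2\rfloor$ and use $c_{s_a-1}\ge0$. This gives $(p+1)t\le qn+2(p+1)^2$. ∎

**Lemma B.6.** *Suppose $q\ge p$ and $d<2p+2\sqrt p+2$. There is $\zeta=\zeta(d,\alpha)>0$ such that $t_n<(1-\zeta)n$ for all large $n$.*

*Proof.* Let $b=q-1\ge1$. The dimension condition says that $\sqrt b<\sqrt p+1$. Hence
$$e_0:=1-(\sqrt b-\sqrt p)_+^2>0.$$
Put $m=\lceil10b/e_0\rceil$ and $\theta=\frac14(p/d)^m$.

Suppose $t_n\ge(1-\zeta)n$. Then $h-\zeta n-1\le t_h\le h+1$ for all $h$. For small $\zeta$ and large $n$, every $h'\le n/2$ therefore has a regular level $s$ with $h'<s\le h'+\zeta n+4$.

For $h\ge1$, define $y_h=(c_h-h)/(bh)\in[-1,3]$. Apply (13) at $s$ and use $c_{h'}\le c_{s-1}$. We obtain a level $h=wh'>h'$ such that
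$$by_{h'}\le b\min\{1,wy_h\}-p(w-1)-1+\frac{C(\zeta n+1)}{h'},$$
where $C$ depends only on $d$ and $p$. Choose $\zeta$ small and $n$ large, so that the last term is at most $e_0/2$ whenever $h'\ge\theta n$.

This inequality has two consequences. First, $by_{h'}\ge-1$ gives $w\le d/p$. Second, $\min\{1,wy\}\le y+1-1/w$ for every real $y$, so
$$b(y_h-y_{h'})\ge1+p(w-1)-b\Big(1-\frac1w\Big)-\frac{e_0}2\ge\frac{e_0}2.$$
The last step uses $\max_{w\ge1}[b(1-1/w)-p(w-1)]=(\sqrt b-\sqrt p)_+^2$.

Start at $h'=\lceil\theta n\rceil$ and pass from $h'$ to $h$ a total of $m$ times. All levels stay at most $n/2$, and $y$ increases by at least $5$. This contradicts $y\in[-1,3]$. ∎

### B.4 Counting oracle calls

**Proof of Theorem 4.1.** At each level, in each iteration and for each cube side, the search budgets of a call sum to at most its number of steps. The initial comparison of a search has price $\lesssim U^{2p}$. The total price of a stage is therefore $\lesssim U^{2p+1}T\log(1/\delta')$, where $T=U^{t_n}$ and $U\le2H^{1/n}$.

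By Lemma B.5, for large $n$ this is $O(\kappa^{g'}\log(1/\delta'))$ for any prescribed $g'>q/(p+1)$. If $d<2p+2\sqrt p+2$, the same holds for some $g'<1$. This follows from Lemma B.6 when $q\ge p$, and from Lemma B.5 when $q<p$. Take $g'<g$.

Every run makes at most $H^C\log(1/\delta')$ comparisons and searches, and all distances in it are at most $H^C$. Give each comparison and search failure probability $\delta'=(\delta/H)^{C'}$, with $C'$ large. With probability at least $1-\delta$, the actual run then equals the corrected run analyzed above, and every search satisfies Lemma B.2. By Lemma 2.1, the stage uses at most
$$C\Big[\kappa^g\Big(\frac{\sigma^2}{\mu\Delta}\Big)^{p/2}+\kappa^C\Big]\log^2(1/\delta)$$
calls. If this budget would be exceeded, we stop the stage and output its starting point.

Run $S=\lceil\log_2(\Delta_0/\epsilon)\rceil$ stages. Stage $s\in\{0,\dots,S-1\}$ has gap bound $2^{-s}\Delta_0$ and failure probability $2^{s-S}\delta$. The stochastic costs decay geometrically away from the last stage, and summing gives (2).

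On every run, the output lies within $\kappa^C\sqrt{\Delta_0/\mu}$ of the initial point. By smoothness, its gap is at most $\kappa^{C''}\Delta_0$. Taking accuracy $\epsilon/2$ and $\delta=\epsilon/(2\kappa^{C''}\Delta_0)$ gives the statement in expectation. ∎

## C Proofs for Section 5

**Proof of Corollary 5.1.** The upper bounds are cases 1 and 2 of Theorem 3.1. For the lower bound, apply Theorem 4.1 in dimension $d_0-1>p+1$. Fix $\Delta_0/\epsilon$ and choose $\sigma$ so that $Q_\epsilon\ge\kappa^C$. Expected gap $\epsilon$ then costs $O(\kappa^gQ_\epsilon\log^2\kappa)=o(\kappa Q_\epsilon)$ calls. So (1) fails in this dimension and, by padding, in all smaller ones. ∎

**Proof of Corollary 5.2.** Ou and Wang (2026, Theorems 4.3 and 5.3) give $\gamma_{d,\alpha}\le1$ for all $d$, and $\gamma_{d,\alpha}=0$ for $d\le p+1$. In the latter range $(d/p-1)_+\le1/p$.

Now let $b=d-1-p>0$. Theorem 3.1, with $\Delta_0=8\epsilon$ and $\sigma\to\infty$, and Theorem 4.1 give
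$$\min\Big\{1,\frac b{p+2\sqrt b+6+6p/b}\Big\}\le\gamma_{d,\alpha}\le\min\Big\{1,\frac{b+1}{p+1}\Big\}.$$
The fraction on the left is positive and increasing in $b$. For $b\le p$, it is at least $b/p-2/\sqrt p-12/p$. Since $d/p-1=(b+1)/p$, both claims follow. ∎
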